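# Offline Contextual Bandits with a Simple Optimal Policy: The Price of an Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning under covariate shift suffers from the curse of dimensionality. With $\beta$-Hölder rewards on $[0,1]^d$ and transfer exponent $\alpha$, the minimax sub-optimality is of order $n^{-\beta/(2\beta+\alpha+d)}$. The usual remedy is to posit that the optimal policy lies in a small class. We ask how much of this remedy survives when the learner must protect against every target distribution with transfer exponent $\alpha$. For a class of fixed size and recorded propensities, we show that $d$ is replaced by $\min\{\alpha,d/2\}$. It is replaced by $\min\{\alpha,(d/2-\beta)_+\}$ if the target distribution is known, and by $0$ if the source distribution is known as well. These rates follow from one theorem, which determines the sample complexity up to constants for every class size, every coverage level, and every number of unlabeled source and target contexts. The upper bound is attained by a single multiplicative-weights pass over a grid.

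## 1 Introduction

A treatment rule or pricing policy is often learned from the logs of one population and deployed on another. Fan, Han, Lv, Xu and Zhou [6] model this mismatch through the transfer exponent of Kpotufe and Martinet [12]. When the logging policy plays the optimal action with probability at least $\zeta$, they obtain the minimax rate $(\zeta n)^{-\beta/(2\beta+\alpha+d)}$, up to logarithmic factors. Their algorithm never looks at the target distribution. They therefore read the result as a robustness guarantee over all targets with transfer exponent $\alpha$, and propose it as an alternative to distributionally robust policy learning over divergence or transport balls [13, 14].

In that model the optimal policy is arbitrary, and the rate deteriorates quickly with $d$. Much of the policy learning literature works instead with a small policy class and obtains rates whose exponent is free of the dimension [1, 11, 14]. This raises a natural question. *If the optimal policy is known to be simple, does the dimension disappear from the worst case over the transfer-exponent ball, and is it still harmless not to know the target?*

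Earlier work suggests that knowing the target should not matter. Transfer rates for nonparametric models are given in [3, 12, 17], and the lower bounds of [12] hold even for a learner who knows both covariate distributions. For VC classes, Hanneke and Kpotufe [9] show that, without target labels, empirical risk minimization on the source is minimax-optimal up to logarithms. They work with a different, class-dependent exponent, and their lower bound also uses fixed covariate distributions. Ben-David and Urner [2] do obtain a lower bound of order the square root of the domain size, and a role for unlabeled target data. Their obstruction requires a class that is misspecified on the source. To our knowledge, the minimax rate has not been determined when smooth rewards, a transfer exponent and a well-specified policy class are present together.

We determine this rate in Theorem 1. For an unknown target and a class of $2^V$ policies, it is

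$$\min\Big\{\Big(\frac{V}{\zeta n}\Big)^{\frac{\beta}{2\beta+2\alpha}},\ \Big(\frac{\sqrt V}{\zeta n}\Big)^{\frac{\beta}{2\beta+\alpha+d/2}},\ \Big(\frac{1}{\zeta n}\Big)^{\frac{\beta}{2\beta+\alpha+d}}\Big\}. \tag{1}$$

The first term has the form of the bound in [9], with their exponent set to $1+\alpha/\beta$. The third is the rate of [6]. The middle term is new, and for fixed $V$ and $\zeta$ it is polynomially smaller than both of the others whenever $\alpha>d/2$. Since (1) is also a lower bound, under such a shift even the choice between "treat everyone" and "treat no one" retains half of the dimension.

The theorem also prices robustness itself. Knowledge of the covariate distributions does not improve the minimax rate in [9] or in [12], but here it improves the exponent for every $\alpha>0$. A policy class lets the learner pool evidence across distant contexts, and the covariate distributions tell it which contexts are worth pooling.

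## 2 Problem Setup and Assumptions

We use the two-armed model of [6]. The context space is $\mathcal X=[0,1]^d$ with the supremum norm, and $\mathcal B(x,h)$ denotes a closed ball. Arm $a\in\{0,1\}$ has reward $Y(a)=f_a(X)+\xi$, where $f_a:\mathcal X\to[0,1]$. The noise $\xi$ is independent of the context and the action, with mean zero and variance at most one. The learner receives three independent i.i.d. samples:

- $n\ge1$ logged records $(X_t,a_t,Y_t,e_t)$, where $X_t\sim P$, $a_t\sim\pi_{\rm off}(\cdot\mid X_t)$, $Y_t=Y_t(a_t)$, and $e_t=\pi_{\rm off}(a_t\mid X_t)$ is the propensity;
- $N-n\geq 0$ further contexts from the source $P$, so that there are $N$ source contexts in total;
- $m\ge0$ contexts from the target $Q$.

We write $N=\infty$ when $P$ is known and $m=\infty$ when $Q$ is known. The learner outputs a policy $\widehat\pi:\mathcal X\to\{0,1\}$, whose sub-optimality gap is

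$$\mathrm{SubOpt}(\widehat\pi;Q)\equiv\mathbb E_{x\sim Q}\big[\max_a f_a(x)-f_{\widehat\pi(x)}(x)\big].$$

**Definition 1** (Transfer-Exponent Ball [6, 12])**.** *Fix $\alpha>0$ and $C_\alpha\in(0,1]$. The set $\mathcal U(P)$ consists of all distributions $Q$ such that $P(\mathcal B(x,h))\ge C_\alpha h^\alpha Q(\mathcal B(x,h))$ for all $x\in\mathrm{supp}(Q)$ and $h\in(0,1]$.*

**Connection to Distributionally Robust Policy Learning.** Two robust objectives over this ball are compared in [6]. They are the worst-case gap and the gap in worst-case reward:

$$\sup_{Q\in\mathcal U(P)}\mathrm{SubOpt}(\widehat\pi;Q), \tag{2}$$

$$\sup_\pi\inf_{Q\in\mathcal U(P)}\mathbb E_Q[f_{\pi(x)}(x)]-\inf_{Q\in\mathcal U(P)}\mathbb E_Q[f_{\widehat\pi(x)}(x)]. \tag{3}$$

Theorem 1 treats a fixed target in $\mathcal U(P)$. Corollary 3 treats (2) and (3), in which the target is chosen after $\widehat\pi$.

**Connection to Empirical Welfare Maximization.** Given a policy class, the standard method maximizes an inverse-propensity estimate of the source reward [11]. It can need of order $\varepsilon^{-2-2\alpha/\beta}$ records to reach accuracy $\varepsilon$, because it collects noise from contexts at which the action is irrelevant.

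**Example 1** (Failure of Welfare Maximization)**.** *Let $y\in\mathcal X$ have norm $h>0$, and let $\varepsilon=Lh^\beta\le1/2$. Let $Q$ be the point mass at $0$, and let $P$ put mass $h^\alpha$ at $0$ and the rest at $y$. Take $f_0\equiv\frac12$, $f_1(x)=\frac12+\varepsilon(1-\|x\|/h)_+^\beta$, uniform logging and standard Gaussian noise. Then $Q\in\mathcal U(P)$. If $n\le(8\varepsilon h^\alpha)^{-2}$, welfare maximization over the two constant policies has expected gap at least $\varepsilon/8$.*

*Proof of Example 1.* A ball around $0$ has source mass $h^\alpha$ if its radius is below $h$, and mass one otherwise. Hence $Q\in\mathcal U(P)$. The method selects arm $0$ when $T_1+T_2<0$, where

$$T_1=\sum_t(2a_t-1)(\tfrac12+\xi_t),\qquad T_2=\varepsilon\sum_ta_t\mathbf 1\{X_t=0\}.$$

The variable $T_1$ is symmetric with density at most $(2\pi n)^{-1/2}$, so $\mathbb P(T_1<-2n\varepsilon h^\alpha)\ge3/8$. Markov's inequality gives $\mathbb P(T_2>2n\varepsilon h^\alpha)\le1/4$. □

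We now state our assumptions.

**Assumption 1** (Simple Optimal Policy)**.** *The learner knows a class $\Pi$ with $|\Pi|\le2^V$, where $V\ge1$. It contains a policy $\pi^*$ with $\pi^*(x)\in\arg\max_af_a(x)$ for all $x$.*

**Assumption 2** (Policy Coverage)**.** *For some $\zeta\in(0,\frac12]$, we have $\pi_{\rm off}(\pi^*(x)\mid x)\ge\zeta$ for all $x$.*

**Assumption 3** ($\beta$-Hölder Reward Function)**.** *For some $L>0$ and $\beta\in(0,1]$, we have $|f_a(x)-f_a(x')|\le L\|x-x'\|^\beta$ for all $a,x,x'$.*

Assumptions 2 and 3 are those of [6]. Assumption 1 and the recorded propensities are our additions. Under Assumption 1, one member of $\Pi$ is optimal for every target, so (2) and (3) can both be made zero within the class. We do not require $\widehat\pi\in\Pi$. The quantity of interest is

$$\mathcal R(n,N,m)\equiv\sup_{|\Pi|\le2^V}\ \inf_{\widehat\pi}\ \sup\ \mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q),$$

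where the inner supremum is over instances that satisfy Assumptions 1–3 and $Q\in\mathcal U(P)$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,C_\alpha,\beta,L)$.

## 3 Main results

In this section we describe the algorithm and then give matching upper and lower bounds. For an accuracy $\varepsilon\in(0,1]$, set

$$M\equiv\varepsilon^{-d/\beta},\quad\Gamma\equiv\varepsilon^{-\alpha/\beta},\quad\bar V\equiv\min\{V,M\},\quad\Lambda\equiv\min\Big\{\Gamma,\ 1+\sqrt{\frac{M}{m+\bar V}}+\frac{\Gamma M}{N}\Big\}. \tag{4}$$

Up to constants, $M$ is the number of cells on which the rewards vary by $\varepsilon$, and $\Gamma$ bounds the ratio of target to source mass at that resolution. The factor $\Lambda$ will be the price of not knowing $P$ and $Q$.

**Algorithm 1** Weighted Sweep with Local Override

**Require:** The three samples, the class $\Pi$, and $\varepsilon,\zeta,\alpha,C_\alpha,\beta,L$

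1. Compute the patterns $\mathcal G$, the scores $S_z$ in (5), and the weights $\omega_z,\omega_z'$ in (6).
2. Set $b\leftarrow\sqrt{\Gamma\Lambda/(\bar V\zeta n)}$, and $W_g\leftarrow1$ for each $g\in\mathcal G$.
3. **for** each cell $z=1,\dots,M_h$ **do**
4. &emsp; For $s=\pm1$, set $\rho_z(s)\leftarrow\sum_{g:g_z=s}W_g\big/\sum_{g:g_z\ne0}W_g$, with $0/0=\frac12$.
5. &emsp; If $|\omega_z'S_z|>b$, set $\widehat s_z\leftarrow\mathrm{sign}(S_z)$. Otherwise set $\widehat s_z\leftarrow\arg\max_s\rho_z(s)$.
6. &emsp; Let $\psi_z$ be $\omega_zS_z$ clipped to $[-b,b]$.
7. &emsp; For each $g$ with $g_z\ne0$, set $W_g\leftarrow W_g\big(1+\rho_z(-g_z)\,g_z\psi_z/(2b)\big)$.
8. **end for**
9. **return** the policy $\widehat\pi$ that equals $(1+\widehat s_z)/2$ on cell $z$.

**Cells and Patterns.** Let $1/h=\lceil(24L/\varepsilon)^{1/\beta}\rceil$. Partition $\mathcal X$ into $M_h=h^{-d}\asymp M$ cubes $\mathcal C_z$ of side $h$, and put $\Gamma_h=4^dh^{-\alpha}/C_\alpha\asymp\Gamma$. Let $\mathcal C_z^+$ be the closed $h$-neighborhood of $\mathcal C_z$ in $\mathcal X$. Each point lies in at most $4^d$ of these neighborhoods.

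A target context is *assigned* to the cell that contains it. A source context $X$ is assigned at random: it goes to each $z$ with $X\in\mathcal C_z^+$ with probability $4^{-d}$, and is discarded with the remaining probability.

The *pattern* $g^\pi$ of a policy $\pi$ has $g_z^\pi=2a-1$ if $\pi\equiv a$ on $\mathcal C_z^+$, and $g^\pi_z=0$ otherwise. Thus a policy abstains where it is not locally constant. Let $\mathcal G=\{g^\pi:\pi\in\Pi\}$. Then $\log|\mathcal G|\le\min\{V\log 2,\,M_h\log3\}\lesssim\bar V$.

**Pessimistic Scores and Importance Weights.** We may take $N$ and $m$ finite, since a known distribution can be sampled at will. Put $\nu=n/4$, $\nu_P=N/4$ and $\nu_Q=\max\{m,\bar V\}/4$. Draw independent Poisson sizes $n',N',m'$ with these means, except that $m'=0$ if $m<\bar V$. Redraw until $n'\le n/2$, $N'\le N/2$ and $m'\le m/2$. The score of cell $z$ is

$$S_z\equiv\frac1\nu\sum_{t\le n':\ X_t\text{ assigned to }z}D_t,\qquad D_t\equiv\frac{(2a_t-1)Y_t}{\max\{e_t,\zeta\}}. \tag{5}$$

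The truncated propensity, as in [15], lowers the apparent reward of a poorly covered arm and leaves the optimal arm unbiased.

Let $K_z$ be the number of the last $N'$ source contexts that are assigned to $z$. These contexts are disjoint from those used in (5). Let $J_z$ be the number of the first $m'$ target contexts that are assigned to $z$. Set $k=\infty$ if $\Lambda=\Gamma$, and $k=\lceil\nu_P/(\Gamma_h\sqrt{M_h\nu_Q})\rceil$ otherwise. Define

$$\begin{aligned}\omega_z&\equiv\Gamma_h\mathbf 1\{K_z<k\}+u_z,& u_z&\equiv\frac{\nu_P}{\nu_Q}\,\frac{J_z}{K_z+1}\,\mathbf 1\{K_z+1\ge k\},\\ \omega'_z&\equiv\Gamma_h\mathbf 1\{K_z<k\}+u'_z,& u'_z&\equiv\frac{\nu_P}{\nu_Q}\,\frac{J_z+1}{K_z}\,\mathbf 1\{K_z\ge k\}.\end{aligned} \tag{6}$$

Cells with few source contexts receive the worst-case weight. The other cells receive a crude estimate of the density ratio, which need not be accurate in any one cell.

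**Decision Making via a Single Sweep.** Algorithm 1 visits each cell once. It follows the local score when that score is large, and otherwise follows a weighted vote of the patterns. The vote combines the specialist framework of [7] with the multiplicative update of [4, 8]. Specialists were used for multi-group learning in [16]. Here the rounds are cells rather than samples, and the local override handles the signals that clipping would lose. As a result, the analysis needs only second moments.

**Lemma 1.** *Run the loop of Algorithm 1 from unit weights, with any $b>0$ and any $\mathcal G\subseteq\{-1,0,1\}^{M_h}$. Suppose that the triples $(S_z,\omega_z,\omega'_z)$ are independent across $z$, that $\omega_z\ge0$ and $\omega_z'>0$, and that $S_z$ is independent of $(\omega_z,\omega_z')$ with mean $\mu_z$ and variance $v_z$. Suppose that some $g^*\in\mathcal G$ has $g_z^*\mu_z\ge0$ for all $z$, and that numbers $w_z,r_z\ge0$ satisfy*

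$$w_z\,\mathbb P(\omega_z'\le t)\le2\,\mathbb E\min\{\omega_z,t\}+t\,r_z\qquad\text{for all }t>0. \tag{7}$$

*Then*

$$\sum_{z:\,g_z^*\ne0}w_z|\mu_z|\,\mathbb P(\widehat s_z\ne g_z^*)\le32b\log|\mathcal G|+4b\sum_zr_z+\frac8b\sum_z\big(\mathbb E\omega_z^2+w_z\mathbb E\omega_z'\big)v_z.$$

We now state the main result. All proofs are in the appendices.

**Theorem 1.** *There are constants $C,c,\varepsilon_0>0$ such that the following hold for all $V\ge1$, $\zeta\in(0,\frac12]$, $1\le n\le N\le\infty$ and $0\le m\le\infty$.*

*(a) If $\varepsilon\le1$ and $\zeta n\ge C\,\bar V\,\Gamma\Lambda/\varepsilon^2$, then Algorithm 1 has $\mathbb E\,\mathrm{SubOpt}(\widehat\pi;Q)\le\varepsilon$ whenever Assumptions 1–3 hold and $Q\in\mathcal U(P)$.*

*(b) If $\varepsilon\le\varepsilon_0$ and $\zeta n\le c\,\bar V\,\Gamma\Lambda/\varepsilon^2$, then $\mathcal R(n,N,m)>\varepsilon$. For $V=1$, the hard class consists of the two constant policies.*

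**Corollary 1** (Unknown Target)**.** *If $\zeta n\ge1$, then $\mathcal R(n,N,0)$ is of the order (1) for every $N\in[n,\infty]$.*

**Corollary 2** (Value of Knowing the Covariate Distributions)**.** *Fix $V$ and $\zeta$. As $n\to\infty$, the minimax gap is of order $n^{-\beta/(2\beta+\alpha+d_{\rm eff})}$, where $d_{\rm eff}$ is given below.*

| | $P$ unknown ($N=n$) | $P$ known ($N=\infty$) |
|---|---|---|
| $Q$ unknown ($m=0$) | $\min\{\alpha,\ d/2\}$ | $\min\{\alpha,\ d/2\}$ |
| $Q$ known ($m=\infty$) | $\min\{\alpha,\ (d/2-\beta)_+\}$ | $0$ |

**Corollary 3** (Robust Objectives)**.** *Let $m=0$, let $\varepsilon\le\varepsilon_0$, and put $n^*=\zeta^{-1}\varepsilon^{-2}\,\Gamma\min\{V\Gamma,\sqrt{VM},M\}$. To make the expectation of (2) or (3) at most $\varepsilon$, $O(n^*\log(1/\varepsilon))$ records suffice. Conversely, $\Omega(n^*)$ records are necessary for (2), and also for (3) when $\zeta=\frac12$.*

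The middle term $\sqrt{VM}$ is the geometric mean of the complexities of the policy class and the reward class. The following heuristic explains it. Suppose that the target sits on a hidden fraction $1/G$ of the cells, and that the action is irrelevant elsewhere. Measure sample size in units of $\Gamma/(\zeta\varepsilon^2)$. Pooling over all cells dilutes the signal and costs $VG$. Deciding each relevant cell separately costs $M/G$. The hardest instance balances the two, subject to $G\le\Gamma$. For $V=1$ this is the boundary between sparse and dense signals familiar from mixture detection [5, 10], and our lower bound uses the second-moment method of that literature.

Theorem 1 also shows how many unlabeled contexts remove the price. For small $\varepsilon$, we have $\Lambda\asymp1$ exactly when $m+V\gtrsim M$ and $N\gtrsim\Gamma M$.

The upper bound uses $\Pi$ only through $\log|\mathcal G|$, so it extends to infinite classes. For example, the pattern of a linear threshold rule is determined by its values at the grid vertices, so Sauer's lemma gives $\log|\mathcal G|\lesssim\log(2/\varepsilon)$. That class contains both constant policies. Corollary 2 therefore gives its minimax rates up to logarithmic factors.

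Unlike the algorithm of [6], ours uses recorded propensities and is tuned with $\alpha$ and $\zeta$. We do not determine the rates without this information.

## A Proof of Lemma 1

Sums over $z$ in this proof range over the cells with $g^*_z\ne0$. Let $\eta_z=\rho_z(-g_z^*)\in[0,1]$ be the share of the vote against $g^*$. It depends only on earlier cells, so it is independent of $(S_z,\omega_z,\omega_z')$.

**Step 1: the vote.** Each update multiplies a weight by a number in $[\frac12,\frac32]$. Let $A_\pm$ be the total weight of the patterns with $g_z=\pm1$. The update at $z$ changes $\sum_gW_g$ by

$$\frac{\psi_z}{2b}\big(A_+\rho_z(-1)-A_-\rho_z(1)\big)=0.$$

Hence the final weight of $g^*$ is at most $|\mathcal G|$.

Let $\Phi(x)=x-x^2/(2b)$ for $x\le b$, and $\Phi(x)=b/2$ for $x>b$. This function is nondecreasing and constant beyond $b$, so $\Phi(g_z^*\psi_z)\ge\Phi(g_z^*\omega_zS_z)$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, and $\eta_z^2\le\eta_z$, we obtain

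$$\sum_z\eta_z\,\Phi(g_z^*\omega_zS_z)\le2b\log|\mathcal G|.$$

The derivative of $\Phi$ is $(1/b)$-Lipschitz, and $\Phi(x)\ge\frac12\min\{x,b\}$ for $x\ge0$. Expanding around the conditional mean $\omega_z|\mu_z|$ gives

$$\mathbb E\big[\Phi(g_z^*\omega_zS_z)\mid\omega_z\big]\ge\tfrac12\min\{\omega_z|\mu_z|,b\}-\frac{\omega_z^2v_z}{2b}.$$

Taking expectations and using independence,

$$\sum_z\mathbb E\eta_z\cdot\mathbb E\min\{\omega_z|\mu_z|,b\}\le4b\log|\mathcal G|+\frac1b\sum_z\mathbb E\omega_z^2\,v_z. \tag{8}$$

**Step 2: the override.** Fix a cell with $\mu_z\ne0$ and drop the index. By symmetry, assume that $g^*=1$ and $\mu>0$. An error can occur in two ways.

- The override chooses the wrong sign. Then $\omega'S<-b$, so $\mu-S>\mu+b/\omega'$.
- The vote is used and is wrong. Then $\omega'S\le b$ and $\eta\ge\frac12$. If in addition $\omega'>2b/\mu$, then $S\le b/\omega'<\mu/2$.

Therefore

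$$\{\widehat s\ne g^*\}\subseteq\{\eta\ge\tfrac12,\ \omega'\le2b/\mu\}\ \cup\ \big\{\mu-S\ge\max\{\mu/2,\ b/\omega'\}\big\}.$$

The first event has probability at most $2\,\mathbb E\eta\cdot\mathbb P(\omega'\le2b/\mu)$. The square of the maximum is at least $\mu b/(2\omega')$. By Chebyshev's inequality given $\omega'$, the second event thus has probability at most $2v\,\mathbb E\omega'/(\mu b)$. Applying (7) with $t=2b/\mu$ yields

$$w\mu\,\mathbb P(\widehat s\ne g^*)\le8\,\mathbb E\eta\cdot\mathbb E\min\{\omega\mu,b\}+4br+\frac{2w\,\mathbb E\omega'\,v}{b}.$$

Summing over the cells and inserting (8) proves the lemma. □

## B Proof of Theorem 1(a)

We first analyze the *Poisson model*, in which the data are unlimited and $n',N',m'$ are not redrawn. Put

$$p_z=4^{-d}P(\mathcal C_z^+),\qquad q_z=Q(\mathcal C_z),\qquad w_z=q_z/p_z,\qquad g^*=g^{\pi^*}.$$

In this model all the variables $S_z,K_z,J_z$ are independent, and $K_z\sim\mathrm{Poi}(\nu_Pp_z)$. Moreover, $J_z\sim\mathrm{Poi}(\nu_Qq_z)$ if $m\ge\bar V$, and $J_z=0$ otherwise.

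**Step 1: discretization.** If $q_z>0$, choose $x\in\mathcal C_z\cap\mathrm{supp}(Q)$. Then $\mathcal C_z\subseteq\mathcal B(x,h)\cap\mathcal X\subseteq\mathcal C_z^+$, so Definition 1 gives $q_z\le\Gamma_hp_z$. Thus $w_z\le\Gamma_h$. A cell with $p_z=0$ has $q_z=0$ and $S_z=0$. We set $w_z=0$ there, and the cell contributes nothing below.

Let $\Delta=|f_1-f_0|$. We have $\mathbb E[D_t\mid X_t=x]=\tilde f_1(x)-\tilde f_0(x)$, where

$$\tilde f_a(x)=f_a(x)\min\{1,\pi_{\rm off}(a\mid x)/\zeta\}\le f_a(x).$$

Equality holds for $a=\pi^*(x)$, by Assumption 2. Also $\mathbb E[Y_t^2\mid X_t,a_t]\le2$. Hence

$$(2\pi^*(x)-1)\,\mathbb E[D_t\mid X_t=x]\ge\Delta(x),\qquad\mathbb E[D_t^2\mid X_t]\le4/\zeta.$$

It follows that the compound Poisson variable $S_z$ has $g_z^*\mu_z\ge0$ and $v_z\le16p_z/(\zeta n)$.

Let $\Delta_z=\sup_{\mathcal C_z}\Delta$. The function $f_1-f_0$ oscillates by at most $6Lh^\beta$ on $\mathcal C_z^+$. If $\Delta_z>12Lh^\beta$, it therefore has constant sign and magnitude at least $\Delta_z/2$ on $\mathcal C_z^+$. In that case $g_z^*\ne0$ and $|\mu_z|\ge p_z\Delta_z/2$. Since $12Lh^\beta\le\varepsilon/2$, every policy $\pi$ given by cell signs $(s_z)$ satisfies

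$$\mathrm{SubOpt}(\pi;Q)\le\frac\varepsilon2+2\sum_{z:\,g_z^*\ne0}w_z|\mu_z|\,\mathbf 1\{s_z\ne g_z^*\}. \tag{9}$$

**Step 2: condition (7).** Drop the index $z$. On $\{K<k\}$ we have $\omega\ge\omega'=\Gamma_h\ge w$. Hence

$$w\,\mathbb P(\omega'\le t,\ K<k)\le\Gamma_h\mathbf 1\{\Gamma_h\le t\}\,\mathbb P(K<k)\le\mathbb E\min\{\omega,t\}.$$

It remains to treat $\{K\ge k\}$, where $\omega'=u'$.

Suppose that $m\ge\bar V$. The Poisson mass function satisfies $j\,\mathrm{Poi}(j;\lambda)=\lambda\,\mathrm{Poi}(j-1;\lambda)$. Applying this identity once to $J$ and once to $K$ gives, for every $F\ge0$,

$$\mathbb E[uF(u)]=w\,\mathbb E\big[F(u')\mathbf 1\{K\ge k\}\big]. \tag{10}$$

With $F=\mathbf 1_{[0,t]}$ we get $w\,\mathbb P(\omega'\le t,K\ge k)=\mathbb E[u\mathbf 1\{u\le t\}]\le\mathbb E\min\{\omega,t\}$. So (7) holds with $r_z=0$.

Suppose instead that $m<\bar V$. Then $u'=\nu_P/(\nu_QK)$ on $\{K\ge k\}$, and Markov's inequality gives

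$$w\,\mathbb P(\omega'\le t,\ K\ge k)\le w\,\mathbb P\big(K\ge\nu_P/(\nu_Qt)\big)\le t\,\nu_Qq.$$

So (7) holds with $r_z=\nu_Qq_z$. In both cases, $\sum_zr_z\le\bar V$.

**Step 3: the variance.** Let $\Sigma=\sum_zp_z(\mathbb E\omega_z^2+w_z\mathbb E\omega_z')$. We claim that $\Sigma\lesssim\Gamma\Lambda$. If $k=\infty$, then $\Lambda=\Gamma$ and $\Sigma\le2\Gamma_h^2$, as required.

Now let $k<\infty$. We have $\mathbb Eu^2\le w\,\mathbb Eu'$, either by (10) or because $u=0$. Therefore

$$\mathbb E\omega^2+w\,\mathbb E\omega'\le3\Gamma_h^2\,\mathbb P(K<k)+3w\,\mathbb Eu'.$$

From $\mathbb E[1/(K+1)]\le1/(\nu_Pp)$, and $1/K\le2/(K+1)$ for $K\ge1$, we obtain

$$\mathbb P(K<k)\le\frac{k}{\nu_Pp},\qquad\mathbb Eu'\le2w+\frac{\nu_P}{\nu_Qk}.$$

Since $\sum_zp_zw_z=1$, the choice of $k$ gives

$$\frac\Sigma3\le\frac{\Gamma_h^2M_hk}{\nu_P}+2\Gamma_h+\frac{\nu_P}{\nu_Qk}\le\frac{\Gamma_h^2M_h}{\nu_P}+2\Gamma_h+2\Gamma_h\sqrt{\frac{M_h}{\nu_Q}}\lesssim\Gamma\Lambda.$$

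**Step 4: conclusion.** In the Poisson model, Lemma 1 and the choice of $b$ give

$$\sum_{z:\,g^*_z\ne0}w_z|\mu_z|\,\mathbb P(\widehat s_z\ne g^*_z)\lesssim b\bar V+\frac{\Gamma\Lambda}{b\,\zeta n}=2\sqrt{\frac{\bar V\Gamma\Lambda}{\zeta n}}. \tag{11}$$

The actual output has the law of the Poisson-model output conditioned on $\{n'\le n/2,\ N'\le N/2,\ m'\le m/2\}$. By Markov's inequality and independence, this event has probability at least $1/8$. So each error probability grows by a factor of at most $8$, and (11) also holds for the actual output, with the same $\mu_z$. For $C$ large, its left side is at most $\varepsilon/4$. Inequality (9) completes the proof. □

## C Proof of Theorem 1(b)

We construct two families of instances. The first hides the target, and the second hides the source.

**Step 1: the common construction.** Let $c_0=1/(2\cdot8^d)$, $\ell=c_0^{1/\alpha}$ and $\delta=16\varepsilon$. Let $h$ be the smallest number of the form $\ell2^{-j}$, with $j\ge0$ an integer, such that $Lh^\beta\ge4\delta$. For $\varepsilon_0$ small, this number exists, $h\asymp\varepsilon^{1/\beta}$, and $\delta\le\frac12$. Divide $[0,\ell]^d$ into $M'=(\ell/h)^d\asymp M$ cells of side $h$. Cell $z$ has center $x_z$ and lower corner $y_z$.

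Let $V'\asymp\bar V$ be the largest power of $2^d$ not exceeding $\min\{V,M'\}$. Divide $[0,\ell]^d$ into $V'$ equal cubes, called *blocks*, and attach the rest of $\mathcal X$ to one of them. Let $\Pi$ consist of the $2^{V'}$ policies that are constant on each block.

Let $G$ be a power of $2^d$ with $GV'\le M'$ and $Gh^\alpha\le c_0$. The value $G=1$ is always allowed. Divide each block into $B=M'/(GV')$ cubes of $G$ cells, called *groups*. Each group has one *marked* cell, which may or may not be *active*. Unmarked cells are inactive. Each block carries a sign, and $\sigma(z)$ denotes the sign of the block that contains $z$. Define

$$f_0\equiv\tfrac12,\qquad f_1=\tfrac12+\sum_{z\text{ active}}\sigma(z)\,\varphi_z,\qquad\varphi_z(x)=\delta\big(1-2\|x-x_z\|/h\big)_+^\beta.$$

The noise is standard Gaussian, and $\pi_{\rm off}(1\mid x)\equiv\zeta$. Each bump $\varphi_z$ vanishes outside the interior of its cell and has Hölder constant at most $2\delta h^{-\beta}$. So $f_1$ has Hölder constant at most $4\delta h^{-\beta}\le L$. The policy that follows the block signs is optimal everywhere, and Assumptions 1–3 hold.

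The target $Q$ is uniform on the centers of the marked cells. Put $p=2h^\alpha G/M'\le1/M'$. Let $\widetilde P$ give mass $1/M'$ to each corner $y_z$, and some mass $\tilde p_z\in[p,1/M']$ to each center $x_z$. Its total mass lies in $[1,2]$. The source $P$ is its normalization, so $P\ge\widetilde P/2$.

**Step 2: the transfer condition.** Let $x$ be a marked center and let $\mathcal B=\mathcal B(x,t)$. We show that $P(\mathcal B)\ge t^\alpha Q(\mathcal B)$ for $t\in(0,1]$, which gives $Q\in\mathcal U(P)$.

If $t\ge\ell$, both masses equal one. If $t<h$, then $Q(\mathcal B)=G/M'$ and $P(\mathcal B)\ge p/2=h^\alpha G/M'$.

If $h\le t<\ell$, the ball contains at least $\lfloor t/h\rfloor^d\ge(t/2h)^d$ corners. It meets at most $(2t/(G^{1/d}h)+2)^d$ groups. Hence

$$\frac{t^\alpha Q(\mathcal B)}{P(\mathcal B)}\le\frac{t^\alpha\max\{1,\ G(h/t)^d\}}{c_0}.$$

For $t\ge G^{1/d}h$, the numerator is $t^\alpha\le c_0$. On $[h,G^{1/d}h]$ it is a monomial in $t$, with endpoint values $Gh^\alpha\le c_0$ and $(G^{1/d}h)^\alpha\le\ell^\alpha=c_0$. So the ratio is at most one.

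**Step 3: the two priors.** In both families, the block signs are independent and uniform.

*Family I (hidden target).* Let $G$ be the largest power of $2^d$ not exceeding

$$\max\Big\{1,\ \min\big\{c_0h^{-\alpha},\ \sqrt{M'/(m+V')}\big\}\Big\}.$$

Then $G^2V'\le M'$, that is, $B\ge G$. The marked cells are chosen uniformly and independently in their groups, and all are active. We take $\tilde p_z=p$ for all $z$, so $P$ is fixed. Set $\Theta=G$.

*Family II (hidden source).* Let $G=1$, so that $Q$ is fixed. Let

$$H=\min\Big\{\frac1{M'p},\ \frac1{64Np}\Big\}\asymp\min\Big\{\Gamma,\ \frac{\Gamma M}N\Big\}.$$

This family is available when $H\ge1$. Each cell is active independently with probability $\frac12$. We take $\tilde p_z=p$ for active cells and $\tilde p_z=Hp$ for inactive cells. Set $\Theta=H$.

We use the available family with the larger $\Theta$. By (4), $\Theta\asymp\Lambda$. If $N=\infty$, only Family I is available, and $P$ is fixed. If $m=\infty$, then $G=1$, and $Q$ is fixed. A distribution that is revealed to the learner thus carries no information, and we omit the corresponding unlabeled sample below.

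**Step 4: reduction to testing.** Replace the three samples by independent Poisson processes with context intensities $32n\widetilde P$, $32N\widetilde P$ and $32mQ$. Given their sizes, and after random ordering, these are i.i.d. samples of the original kinds. By Chebyshev's inequality, each is shorter than the original sample with probability at most $32/31^2$. So on every instance, a given learner can be simulated from the Poisson data except with probability $96/31^2<0.1$. In the Poisson experiment, the groups are independent given the block signs.

Fix a group. Condition on the position of its marked cell and on that cell being active, which has probability at least $\frac12$. The learner's action at the marked center is then a test of the sign of the surrounding block. Everything outside the block is independent of everything inside it. Let $\mathbb P_\pm$ be the laws of the data in the block under the two signs. Let $\mathbb P_0$ be the law when the bumps are removed and all else is unchanged. Step 5 shows that

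$$\chi^2(\mathbb P_\pm\,\|\,\mathbb P_0)\le\tfrac14. \tag{12}$$

It follows that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\frac12$, so every test errs with probability at least $\frac14$. The original learner therefore errs with probability at least $0.15$. An error at an active center costs $\delta$, and $Q$ is uniform over the groups. Thus the Bayes risk is at least $\frac12\cdot0.15\,\delta>\varepsilon$, as required.

**Step 5: proof of (12).** Consider any one group of the block. Let $\mathcal W$ denote all its observations other than the rewards. The law of $\mathcal W$ is the same under $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$. Let $n_z$ be the number of arm-$1$ records at $x_z$, and let $\tau_z=\mathbb P(z\text{ active}\mid\mathcal W)$.

At most one cell of the group is active. So the likelihood ratio of the group is $1+\sum_z\tau_z(\mathcal L_z-1)$, where $\mathcal L_z$ is the Gaussian likelihood ratio for shifting $n_z$ rewards by $\pm\delta$. Under $\mathbb P_0$ and given $\mathcal W$, the $\mathcal L_z$ are independent, with mean one and variance $e^{\delta^2n_z}-1$. The $\chi^2$-divergence of the group is therefore

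$$\mathbb E\sum_z\tau_z^2\big(e^{\delta^2n_z}-1\big)=\mathbb E\sum_z\mathbf 1\{z\text{ active}\}\,\tau_z\big(e^{\delta^2n_z}-1\big). \tag{13}$$

Given that $z$ is active, $n_z\sim\mathrm{Poi}(32n\zeta p)$. Then $e^{\delta^2n_z}$ has mean $e^s$, where

$$s=32n\zeta p\,(e^{\delta^2}-1)\le64n\zeta p\,\delta^2.$$

For the group fixed in Step 4, (13) equals $e^s-1$. For every other group, it is at most $33(e^s-1)/\Theta$, as we now check.

- In Family I, the active cell has $\tau_z=1$ if a target context falls in the group, and $\tau_z=1/G$ otherwise. The first event is independent of $n_z$ and has probability at most $32mG/M'$. If $G>1$, then $G^2m\le M'$, so this probability is at most $32/G$. If $G=1$, the bound is immediate.
- In Family II, only outcomes with $n_z\ge1$ contribute. The total number $K$ of source contexts at $x_z$ is then at least one. The posterior odds that $z$ is active are $H^{-K}\exp\big(32(n+N)(H-1)p\big)\le e/H$, because $64NHp\le1$. So $\tau_z\le e/H$.

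The quantity $1+\chi^2$ is multiplicative over independent groups. Hence, for $s\le1$,

$$\log\big(1+\chi^2(\mathbb P_\pm\|\mathbb P_0)\big)\le s+\frac{66Bs}\Theta,\qquad\frac{Bs}\Theta\le\frac{128\,n\zeta\delta^2h^\alpha}{V'\Theta}\asymp\frac{\zeta n\,\varepsilon^2}{\bar V\Gamma\Lambda}\le c.$$

In Family I we have $s\le Bs/\Theta$, since $B\ge G$. In Family II we have $s\le\delta^2$, since $64np\le1$. Choosing $c$ and $\varepsilon_0$ small proves (12). □

## D Proofs of the Corollaries

*Proof of Corollary 1.* Let $\Lambda_0=\min\{\Gamma,\sqrt{M/\bar V}\}$, so that $\bar V\Lambda_0=\min\{V\Gamma,\sqrt{VM},M\}$. For $m=0$ we have $\Lambda\ge\Lambda_0$.

Conversely, suppose that $\zeta n\ge\bar V\Gamma\Lambda_0/\varepsilon^2$. If $\Lambda_0=\Gamma$, then $\Lambda=\Lambda_0$. Otherwise $N\ge n\ge\Gamma\sqrt{\bar VM}$, so $\Gamma M/N\le\Lambda_0$ and $\Lambda\le3\Lambda_0$. By Theorem 1, the sample complexity is therefore of order

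$$n^*=\zeta^{-1}\varepsilon^{-2}\,\Gamma\min\{V\Gamma,\sqrt{VM},M\}.$$

Solving for $\varepsilon$ gives (1). □

*Proof of Corollary 2.* The first row follows from Corollary 1. If $m=N=\infty$, then $\Lambda=1$. If $m=\infty$ and $N=n$, the threshold in Theorem 1 is $n\asymp\varepsilon^{-2}\Gamma\min\{\Gamma,1+\Gamma M/n\}$. Equivalently,

$$n\asymp\varepsilon^{-2}\,\Gamma\min\{\Gamma,\ 1+\varepsilon\sqrt M\}\asymp\varepsilon^{-(2\beta+\alpha+\min\{\alpha,\,(d/2-\beta)_+\})/\beta}.\qquad\square$$

*Proof of Corollary 3.* Run Algorithm 1 on $R$ disjoint batches of $\lceil C'n^*\rceil$ records, where $C'$ is large and $R$ is the least odd integer above $8\log(M_h/\varepsilon)$. Take the majority sign in each cell.

For a cell with $g_z^*\ne0$, let $\theta_z$ be the error probability of one run. Since $m=0$, it does not depend on $Q$. By (11) and the proof of Corollary 1, $\sum_zw_z|\mu_z|\theta_z\le\varepsilon/4$ for every $Q\in\mathcal U(P)$.

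By Hoeffding's inequality and a union bound, the majority is correct in all cells with $\theta_z\le\frac14$, except with probability $M_he^{-R/8}\le\varepsilon$. On that event, (9) gives, simultaneously for all $Q\in\mathcal U(P)$,

$$\mathrm{SubOpt}(\widehat\pi;Q)\le\frac\varepsilon2+8\sum_zw_z|\mu_z|\theta_z\le\frac{5\varepsilon}2.$$

The gap never exceeds one, so (2) has expectation at most $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the upper bound for (2). It also holds for (3), because $\pi^*$ attains the supremum in (3), and hence (3) is at most (2).

The lower bound for (2) follows from Theorem 1(b), since (2) dominates the gap at any fixed target in $\mathcal U(P)$. For (3) with $\zeta=\frac12$, modify the instances of Appendix C by setting

$$f_0=\tfrac12-\sum_{z\text{ active},\ \sigma(z)=1}\varphi_z,\qquad f_1=\tfrac12-\sum_{z\text{ active},\ \sigma(z)=-1}\varphi_z.$$

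The difference $f_1-f_0$ is unchanged. Both arms have propensity $\frac12$, so Step 5 applies with $n_z$ counting the records of the perturbed arm. Now $\max_af_a\equiv\frac12$, so (3) equals (2) on these instances. □
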